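\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\SO}{SO}

\title{Sufficient Conditions in Variational Obstacle Avoidance Problems with Nonsmooth Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodman and Colombo showed that, for a smooth artificial potential, a modified Riemannian cubic without biconjugate points is a local minimizer, and they turned this into a matrix test on Lie groups. Potentials built from the distance to an obstacle are in general not smooth on its cut locus. We extend both results to every locally semiconvex potential, with no assumption on how the curve meets the singular set. When the potential is locally a maximum of smooth functions with affinely independent differentials, the extended test is necessary and sufficient for stable minimality, even if the curve slides along the singular set or crosses it infinitely often. This covers all trajectories of a rigid body repelled by a point obstacle in $\SO(3)$.
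\end{abstract}

\section{Introduction}

A basic task in robotics and aerospace engineering is to steer a mechanical system between two prescribed states with little control effort. When the configuration space is a Riemannian manifold and effort is measured by the squared covariant acceleration, the candidate paths are the \emph{Riemannian cubics} of \citet{NHP} and \citet{CS}. Their second variation, bi-Jacobi fields and biconjugate points were studied by \citet{CSC}.

Obstacles are commonly handled by adding an artificial potential $V$ to the action. The critical curves, called \emph{modified Riemannian cubics}, were described by \citet{BCC17,BCC21}, and \citet{G22} showed that they do not minimize past a biconjugate point. \citet[Theorem 3 and Proposition 4]{GC} proved that a modified cubic without biconjugate points is a local minimizer. On Lie groups they expressed this condition as the invertibility of a $2n\times2n$ matrix. These results assume that $V$ is smooth, as does the general theory of regular extremals \citep{AS}.

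The standard repulsive potential is $f(d^2(\cdot,O))$, where $O$ is the obstacle and $f$ is decreasing. It is not smooth on the cut locus of $O$, which contains every point with two nearest obstacle points. There the potential has a valley, which attracts minimizers, and they can meet it in a complicated way. Take $V(x)=|x|$ on $\R$, and a critical curve $q$ that rests at $0$ from time $\tau$ on. If $q$ were positive just before $\tau$, then $q^{(4)}=-1$ would give $q=-(\tau-t)^4/24<0$. Likewise $q$ cannot be negative, so it meets the singular set infinitely often before coming to rest. Such behavior goes back to \citet{BP}.

The closest results known to us are of two kinds. Conjugate point theories with jumps have been developed for extremals with finitely many transversal switchings \citep{MO,NS,AM}, and second-order conditions without a gap for hard constraints with finitely many junctions \citep{BH}. In variational analysis, second epi-derivatives of integral functionals on Lebesgue spaces were computed by \citet{L} and \citet{LZ}, but they do not see a kink that is crossed at an isolated time. In Sobolev spaces such kinks contribute singular terms, which \citet{CM} computed for scalar functions under structural assumptions on the level sets. An abstract framework for curvature terms is given by \citet{CW}.

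In this paper, we first prove the theorem of Goodman and Colombo for every locally semiconvex potential and every modified cubic (Theorem \ref{thm:suff}). This includes $f(d^2(\cdot,O))$ for an arbitrary closed set $O$ in any complete manifold. The test is a linear initial value problem with finitely many jumps, and it gives quadratic growth and strict minimality in an $L^1$ neighborhood. The main step is to compare the potential along a competitor with the potential along the cubic at a slightly shifted time, which recovers the singular terms without any description of the singular set. We then show that, for potentials with \emph{simple corners}, the test is necessary and sufficient for stable minimality, again for every modified cubic (Theorem \ref{thm:main}). We do not claim this converse for all semiconvex potentials. Finally, we reduce the test to the Lie algebra and apply it on the whole of $\SO(3)$.

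\section{Background on Riemannian manifolds}

Throughout, $(Q,\ip\cdot\cdot)$ is a complete connected Riemannian manifold of dimension $n$, with distance $d$, Levi-Civita connection $\nabla$ and curvature $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. We write $D_t$ for the covariant derivative along a curve, and identify symmetric bilinear forms with symmetric operators. Vector fields along curves are regarded as $\R^n$-valued functions by means of parallel orthonormal frames with a fixed initial value. Convergence of fields along different curves is meant in this sense.

\subsection{Admissible Path Space}

Let $\Omega$ be the Hilbert manifold of $H^2$ curves $q:[a,b]\to Q$ with prescribed positions and velocities at $a$ and $b$. The space $T_q\Omega$ consists of the $H^2$ fields with $X=D_tX=0$ at both ends, normed by $\|X\|^2=\int|D_t^2X|^2$. Integrals are over $[a,b]$ unless stated otherwise. The map $X\mapsto\exp_qX$ is a chart of $\Omega$ around $q$.

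The functional $J_0[q]=\frac12\int|D_t\dot q|^2$ is smooth, with
\begin{equation}\label{eq:first}
dJ_0[q]X=\int\ip{D_t\dot q}{D_t^2X}+\ip{R(D_t\dot q,\dot q)\dot q}{X}.
\end{equation}
Write $D_t^4X+F(X,\dot q)$ for the covariant linearization of $D_t^3\dot q+R(D_t\dot q,\dot q)\dot q$. The term $F$ is computed in \citet{CSC}. We only use that it is linear in $X,D_tX,D_t^2X$, with coefficients built from the curvature, its covariant derivatives, and $\dot q,D_t\dot q,D_t^2\dot q$. Differentiating \eqref{eq:first} shows that the Hessian of $X\mapsto J_0[\exp_qX]$ at $0$ is
\[
I_0(X,Y)=\int\ip{D_t^2X}{D_t^2Y}+\ip{F(X,\dot q)}{Y}.
\]
This holds for smooth $q$, and by approximation for $q\in C^3$. If $q_l\to q$ in $C^3$ and unit vectors $X_l\in T_{q_l}\Omega$ converge weakly to $X$, then $X_l\to X$ in $C^1$, and so
\begin{equation}\label{eq:legendre}
I_0(X_l,X_l)\longrightarrow I_0(X,X)+1-\|X\|^2,\qquad \|X\|\le1 .
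\end{equation}

\subsection{Semiconvex functions}

A function $V:Q\to\R$ is \emph{locally semiconvex} if, in coordinates near each point, it is the sum of a convex function and a smooth one. Its subdifferential $\partial V(x)$ is the set of $\zeta\in T_xQ$ such that $\ip\zeta\cdot$ is bounded above by the directional derivative $V'(x;\cdot)$. We use the following standard facts \citep{CaS}. The function $V$ is locally Lipschitz. For $x$ in a compact set, $\zeta\in\partial V(x)$ and small $z$,
\begin{equation}\label{eq:semi}
V(\exp_xz)\ge V(x)+\ip\zeta z-C|z|^2
\end{equation}
with a uniform $C$. A supremum of functions that are uniformly bounded in $C^2$ is semiconvex. If $q$ is a $C^2$ curve and $\zeta(t)\in\partial V(q(t))$, then $V\circ q$ is semiconvex and
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}V(q)=\ip\zeta{\dot q}\quad\text{a.e.}
\end{equation}
In particular this derivative has one-sided limits at each $\tau\in(a,b)$. We denote its jump by $s_\tau\ge0$; it is nonzero for at most countably many $\tau$.

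Let $O\subset Q$ be closed and nonempty, and let $f$ be smooth and nonincreasing. Then $f(d^2(\cdot,O))$ is locally semiconvex. Indeed, for $0<\theta<1$,
\[
d^2(x,O)=\min_y\Big(\frac{d^2(x,y)}{\theta}+\frac{d^2(y,O)}{1-\theta}\Big).
\]
For small $\theta$ and $x$ near a given point, $y$ may be restricted to a small compact ball on which $d^2$ is smooth. Applying $f$ turns the minimum into a maximum.

\subsection{Riemannian geometry on Lie Groups}

Let $G$ be a connected Lie group with Lie algebra $\g$ and a left-invariant metric. Restricting $\nabla$ to left-invariant fields gives a bilinear map $\nabla^\g:\g\times\g\to\g$. For a curve $g$ with $\xi=g^{-1}\dot g$ and a curve $\X$ in $\g$, the Leibniz rule gives
\begin{equation}\label{eq:cov}
D_t(g\X)=g\big(\dot\X+\nabla^\g_\xi\X\big).
\end{equation}

\section{Sufficient conditions in the nonsmooth obstacle avoidance problem}

Let $V:Q\to[0,\infty)$ be locally semiconvex, and define $J:\Omega\to\R$ by
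\[
J[q]=\int_a^b\Big(\frac12|D_t\dot q|^2+V(q)\Big)dt .
\]

\begin{proposition}\label{prop:nec}
If $q$ minimizes $J$ on a neighborhood in $\Omega$, then $q\in W^{4,\infty}$ and
\begin{equation}\label{eq:EL}
D_t^3\dot q+R(D_t\dot q,\dot q)\dot q+\zeta=0,\qquad \zeta(t)\in\partial V(q(t))\ \text{ a.e.}
\end{equation}
\end{proposition}

\begin{proof}
Minimality gives $dJ_0[q]X+\int V'(q;X)\ge0$ on $T_q\Omega$. Using $\pm X$, we get $|dJ_0[q]X|\le C\int|X|$, so $dJ_0[q]X=-\int\ip\zeta X$ with $\zeta\in L^\infty$. By density, $\int\ip\zeta X\le\int V'(q;X)$ for all integrable $X$, whence $\zeta\in\partial V(q)$ a.e. By \eqref{eq:first} the equation holds in distributions. It gives first $D_t\dot q\in H^2$ and then $q\in W^{4,\infty}$.
\end{proof}

A solution $q\in\Omega\cap W^{4,\infty}$ of \eqref{eq:EL} is called a \emph{modified Riemannian cubic}. It is $C^3$ and it determines $\zeta$. An $H^4$ curve in $\Omega$ that solves \eqref{eq:EL} with a right-hand side $v\in L^2$ is a \emph{forced cubic} with force $v$.

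\begin{definition}\label{def:min}
A modified Riemannian cubic $q$ is:
\begin{enumerate}
\item[(i)] an \emph{$\Omega$-local minimizer} if it minimizes $J$ on a $C^1$ neighborhood in $\Omega$;
\item[(ii)] a \emph{quadratic minimizer} if $J[\exp_qY]\ge J[q]+c\|Y\|^2$ for some $c>0$ and all small $Y\in T_q\Omega$;
\item[(iii)] a \emph{stable minimizer} if there are $c,r>0$ such that every forced cubic $x=\exp_qX$ with $\|X\|<r$ and force $\|v\|_{L^2}<r$ satisfies
\begin{equation}\label{eq:stable}
J[\exp_xY]\ge J[x]+\int\ip vY+c\|Y\|^2\qquad(Y\in T_x\Omega,\ \|Y\|<r).
\end{equation}
\end{enumerate}
\end{definition}

Condition (iii) is the uniform quadratic growth of \citet{BS}, a form of tilt stability \citep{PR}. Adding \eqref{eq:stable} for two nearby forced cubics shows that the curve depends in a Lipschitz way on the force. Clearly (iii) implies (ii). The next lemma shows that (ii) implies (i), with room to spare.

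\begin{lemma}\label{lem:L1}
If $q$ is a quadratic minimizer, then $J[y]>J[q]$ for all $y\in\Omega\setminus\{q\}$ with $\int d(y,q)$ sufficiently small.
\end{lemma}

\begin{proof}
Suppose $\int d(y_l,q)\to0$ and $J[y_l]\le J[q]$. As $V\ge0$, the fields $D_t\dot y_l$ are bounded in $L^2$. Hence the speeds are bounded and $y_l\to q$ uniformly. In charts $y_l$ is then bounded in $H^2$, so $y_l\to q$ in $C^1$ and $D_t\dot y_l\rightharpoonup D_t\dot q$ in $L^2$. Since $\int V(y_l)\to\int V(q)$, we have $\limsup J_0[y_l]\le J_0[q]$, so the last convergence is strong. Thus $y_l\to q$ in $H^2$, and $y_l=q$ for large $l$.
\end{proof}

\subsection{$\Omega$-local minimizers}

Fix a modified Riemannian cubic $q$. The Hessian of $V$ will be replaced by a diffuse part and a concentrated part.

A \emph{lower Hessian} is an integrable field $B$ of symmetric forms along $q$ such that, for almost every $t$,
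\[
V(\exp_{q(t)}z)\ge V(q(t))+\ip{\zeta(t)}z+\tfrac12B(t)(z,z)+o(|z|^2)\qquad(z\to0).
\]
No uniformity in $t$ is required. Lower Hessians exist by \eqref{eq:semi}.

For $\tau\in(a,b)$, let $\mathcal Z(\tau)$ be the set of limits of $\zeta(t_k)$ along Lebesgue points $t_k\to\tau$ of $\zeta$. Let $\mathcal N(\tau)$ be the set of differences of two elements of $\mathcal Z(\tau)$. Put
\begin{equation}\label{eq:sigma}
\sigma_\tau(X)=\sup_{\nu\in\mathcal N(\tau)}\frac{\ip\nu{X(\tau)}^2}{|\ip\nu{\dot q(\tau)}|},\qquad
\sigma(X)=\sum_{\tau\in(a,b)}\sigma_\tau(X)\in[0,\infty],
\end{equation}
where $0/0=0$ and $c/0=\infty$ for $c>0$. For smooth $V$ we have $\sigma=0$ and may take $B=\Hess V$.

We shall argue twice by contradiction, in the following setting.
\begin{itemize}
\item[(S)] The $q_l$ are forced cubics with subgradients $\zeta_l$ and forces $v_l$, where $q_l\to q$ in $H^2$ and $v_l\to0$ in $L^2$. The unit vectors $X_l\in T_{q_l}\Omega$ converge weakly to $X$, the numbers $\eps_l>0$ tend to $0$, and $y_l=\exp_{q_l}(\eps_lX_l)$.
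\end{itemize}
The equation bounds $q_l$ in $H^4$. Hence $q_l\to q$ in $C^3$ and $\zeta_l\to\zeta$ weakly$^*$ in $L^\infty$. For a field $W$ along $q_l$, set
\[
\Delta_l(W)=\frac2{\eps_l^2}\Big(V(\exp_{q_l}\eps_lW)-V(q_l)-\eps_l\ip{\zeta_l}W\Big).
\]
Taylor's formula for $J_0$ and \eqref{eq:legendre} give
\begin{equation}\label{eq:taylor}
\frac2{\eps_l^2}\Big(J[y_l]-J[q_l]-\eps_l\!\int\ip{v_l}{X_l}\Big)=I_0(X,X)+1-\|X\|^2+\int\Delta_l(X_l)+o(1).
\end{equation}
The next lemma produces $\sigma$ by a change of time. Changes of time are a classical device for broken extremals \citep{MO}; here the change is made in the potential term alone.

\begin{lemma}\label{lem:shift}
In setting \textup{(S)}, let $B$ be an integrable field of symmetric forms such that
\begin{equation}\label{eq:hyp}
\liminf\int\Delta_l(W_l)\ge\int B(W,W)
\end{equation}
whenever continuous fields $W_l$ converge uniformly to $W$. Then
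\[
\liminf\int\Delta_l(X_l)\ge\int B(X,X)+\sigma(X).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be Lipschitz with compact support in $(a,b)$. For large $l$, the map $t\mapsto t-\eps_l\varphi(t)$ is a bi-Lipschitz homeomorphism of $[a,b]$. Define $W_l$ by
\[
\exp_{q_l(t)}\big(\eps_lW_l(t)\big)=y_l\big(t-\eps_l\varphi(t)\big).
\]
In normal coordinates at $q_l(t)$ we have $\exp_xz=x+z+O((|x|+|z|)^3)$, and ordinary and covariant derivatives agree at the origin. The fields $D_t\dot q_l$ and $D_tX_l$ converge uniformly. Therefore, uniformly in $t$,
\[
W_l=X_l-\varphi\dot q_l+\eps_l\big(\tfrac12\varphi^2D_t\dot q-\varphi D_tX\big)+o(\eps_l).
\]
By a change of variable,
\[
\int V(y_l)=\int(1-\eps_l\dot\varphi)\Big(V(q_l)+\eps_l\ip{\zeta_l}{W_l}+\tfrac12\eps_l^2\Delta_l(W_l)\Big).
\]
Insert the expansion of $W_l$. The first-order terms containing $\varphi$ add up to $-\eps_l\int\big(\dot\varphi V(q_l)+\varphi\ip{\zeta_l}{\dot q_l}\big)$, which is exactly $0$ by \eqref{eq:chain}. What remains is
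\[
\int\Delta_l(X_l)=\int(1-\eps_l\dot\varphi)\Delta_l(W_l)-\int\ip\zeta{D_t(2\varphi X-\varphi^2\dot q)}+o(1).
\]
By \eqref{eq:semi}, $\Delta_l(W_l)$ is uniformly bounded below, so the factor $1-\eps_l\dot\varphi$ does not affect the lower limit. Thus \eqref{eq:hyp} gives
\begin{equation}\label{eq:shift}
\liminf\int\Delta_l(X_l)\ge\int B(X-\varphi\dot q,X-\varphi\dot q)-\int\ip\zeta{D_t(2\varphi X-\varphi^2\dot q)} .
\end{equation}

Now let $0\ne\nu\in\mathcal N(\tau)$ and $c\in\R$. After changing the sign of $\nu$ if necessary, there are Lebesgue points $t'<t''$ tending to $\tau$ with $\zeta(t'')-\zeta(t')\to\nu$. Let $\varphi$ equal $c$ on $[t',t'']$ and fall linearly to $0$ on two adjacent intervals. As these two intervals shrink, the last term of \eqref{eq:shift}, with its sign, tends to
\[
\Big[\,2c\ip\zeta X-c^2\ip\zeta{\dot q}\,\Big]_{t'}^{t''}+O(t''-t').
\]
As $t',t''\to\tau$, this tends to a number that is at least $2c\ip\nu{X(\tau)}-c^2|\ip\nu{\dot q(\tau)}|$. Meanwhile the first term of \eqref{eq:shift} tends to $\int B(X,X)$, because $B$ is integrable. The supremum over $c$ and $\nu$ is $\sigma_\tau(X)$. The construction can be made at finitely many times $\tau$ at once, with disjoint supports, and the lemma follows.
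\end{proof}

\begin{theorem}\label{thm:index}
Suppose that, for some lower Hessian $B$,
\[
I(X):=I_0(X,X)+\int B(X,X)+\sigma(X)>0\qquad\text{for all }X\in T_q\Omega\setminus\{0\}.
\]
Then $q$ is a quadratic minimizer.
\end{theorem}

\begin{proof}
Otherwise we are in setting (S) with $q_l=q$ and $v_l=0$, and the left side of \eqref{eq:taylor} has upper limit at most $0$. Hypothesis \eqref{eq:hyp} holds by \eqref{eq:semi} and Fatou's lemma. Lemma \ref{lem:shift} gives $I(X)+1-\|X\|^2\le0$. This is impossible both for $X=0$ and for $X\ne0$.
\end{proof}

To obtain an initial value problem, we keep finitely many terms of $\sigma$.

\begin{definition}
A \emph{Hessian datum} $\B$ consists of a lower Hessian $B$ and finitely many triples $(\tau_k,\nu_k,w_k)$ with $\nu_k\in\mathcal N(\tau_k)$ and $w_k\ge0$, such that
\begin{equation}\label{eq:weights}
\sum_{k:\,\tau_k=\tau}w_k\,|\ip{\nu_k}{\dot q(\tau)}|\le1\qquad\text{for every }\tau .
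\end{equation}
A \emph{bi-Jacobi field} for $\B$ is a $C^2$ field $X$, of class $W^{4,1}$ between the times $\tau_k$, such that
\begin{equation}\label{eq:jacobi}
\begin{gathered}
D_t^4X+F(X,\dot q)+BX=0\quad\text{a.e.},\\
D_t^3X(\tau^+)-D_t^3X(\tau^-)=-\sum_{k:\,\tau_k=\tau}w_k\ip{\nu_k}{X(\tau)}\nu_k .
\end{gathered}
\end{equation}
A time $t_0\in(a,b]$ is \emph{biconjugate} to $a$ for $\B$ if some nonzero bi-Jacobi field has $X=D_tX=0$ at $a$ and at $t_0$.
\end{definition}

The system \eqref{eq:jacobi} is linear with integrable coefficients, so it has exactly one solution for given values of $X,\dots,D_t^3X$ at $a$. In distributions it is the Euler--Lagrange equation of
\[
I_\B(X,X)=I_0(X,X)+\int B(X,X)+\sum_kw_k\ip{\nu_k}{X(\tau_k)}^2 ,
\]
and \eqref{eq:legendre}, with $q_l=q$, holds for $I_\B$ as well. The following argument is classical \citep{H}.

\begin{proposition}\label{prop:jacobi}
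The form $I_\B$ is positive definite on $T_q\Omega$ if and only if no $t_0\in(a,b]$ is biconjugate to $a$ for $\B$.
\end{proposition}

\begin{proof}
If $t_0$ is biconjugate to $a$, replace the corresponding field by $0$ after $t_0$. This gives $0\ne X\in T_q\Omega$, and integration by parts shows $I_\B(X,X)=0$.

Conversely, suppose that $I_\B$ is not positive definite. Let $\mathcal H_t\subset T_q\Omega$ consist of the fields that vanish on $[t,b]$. Let $t_0$ be the infimum of those $t$ for which $\mathcal H_t$ contains a unit vector with $I_\B\le0$. By \eqref{eq:legendre}, a weak limit of such vectors is a nonzero $X\in\mathcal H_{t_0}$ with $I_\B(X,X)\le0$. In particular $t_0>a$. As $\bigcup_{t<t_0}\mathcal H_t$ is dense in $\mathcal H_{t_0}$, we have $I_\B\ge0$ on $\mathcal H_{t_0}$. So $X$ minimizes $I_\B$ there and solves \eqref{eq:jacobi} on $(a,t_0)$. Continuing this solution to $b$ shows that $t_0$ is biconjugate to $a$.
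\end{proof}

\begin{theorem}\label{thm:suff}
Let $V\ge0$ be locally semiconvex and let $q$ be a modified Riemannian cubic. Suppose that, for some Hessian datum, no $t_0\in(a,b]$ is biconjugate to $a$. Then $q$ is a quadratic minimizer, and it is the only minimizer of $J$ in an $L^1$ neighborhood. In particular it is an $\Omega$-local minimizer.
\end{theorem}

\begin{proof}
By \eqref{eq:sigma} and \eqref{eq:weights}, $I_\B(X,X)\le I(X)$. Apply Proposition \ref{prop:jacobi}, Theorem \ref{thm:index} and Lemma \ref{lem:L1}.
\end{proof}

For smooth $V$, the choice $B=\Hess V$ with no triples gives Theorem 3 of \citet{GC}.

\subsection{Stable minimizers}

We say that $V$ has \emph{simple corners} along $q$ if, near each point of $q$, it is the maximum of finitely many smooth functions with affinely independent differentials. These functions are called \emph{branches}, and a branch is \emph{active} where it equals $V$. We assume this from here through Theorem \ref{thm:main}.

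The gradients of the branches active at $x$ are the vertices of the simplex $\partial V(x)$. So, given two representations near $x$, the branches active at $x$ can be paired in such a way that paired branches are active on the same set near $x$ and have the same gradient on it. Subdivide $[a,b]$ so that one representation serves on each piece. Near each subdivision time, interpolate convexly in $t$ between paired branches, and between inactive branches and the constant $-1$. We obtain smooth functions $V_1,\dots,V_m$ near the graph of $q$ in $[a,b]\times Q$ such that
\[
V(x)=\max_iV_i(t,x)
\]
and the active differentials are affinely independent. We omit the argument $t$, and take $d$, $\grad$ and $\Hess$ in $x$.

There are unique measurable weights $p_i\ge0$, carried by the active branches, with $\sum p_i=1$ and $\zeta=\sum p_i\grad V_i$. Write
\[
\gamma_i=V_i(q),\qquad u_i=dV_i(X),\qquad S_i=\operatorname{supp}(p_i\,dt),\qquad K(\tau)=\{i:\tau\in S_i\}.
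\]
Let $K_-(\tau)$ and $K_+(\tau)$ be the sets of $i$ for which $S_i$ accumulates at $\tau$ from the left and from the right. The closed sets $S_i$ cover $[a,b]$ and have no isolated points. Hence $K=K_-\cup K_+$, and $K(t)\subset K_\pm(\tau)$ for $t$ close to $\tau$ on the corresponding side. Branch $i$ is active on $S_i$, so for $i\in K_\pm(\tau)$ the number $\dot\gamma_i(\tau)$ is the corresponding one-sided derivative of $V\circ q$.

We say that $q$ \emph{does not graze} if, at each $\tau\in(a,b)$, every active branch belongs to $K(\tau)$, and $s_\tau>0$ whenever $K_-(\tau)\cap K_+(\tau)=\emptyset$. This allows sliding and infinitely many crossings. It is needed only for the last part of Theorem \ref{thm:main}.

We now single out an increasing sequence of Hessian data. For $N\ge0$, put
\[
B_N=\sum_ip_i\Hess V_i+N\sum_{i<j}p_ip_j\,(dV_i-dV_j)^2 .
\]
This is a lower Hessian, because $V\ge\sum p_iV_i+\sum_{i<j}p_ip_j|V_i-V_j|$ and $|s|\ge Ns^2/2$ for small $s$. By \eqref{eq:chain}, $|\ip\nu{\dot q(\tau)}|\in\{0,s_\tau\}$ for $\nu\in\mathcal N(\tau)$. Choose a sequence $(\tau_k,\nu_k)$ with $\nu_k\in\mathcal N(\tau_k)$ that consists of
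\begin{itemize}
\item one pair with $\ip\nu{\dot q(\tau)}=s_\tau$ for each $\tau$ with $s_\tau>0$, and
\item a countable dense subset of the \emph{null} pairs, those with $\ip\nu{\dot q(\tau)}=0$.
\end{itemize}
Let $\B_N$ consist of $B_N$ and the first $N$ pairs, with $w_k=\min\{N,1/|\ip{\nu_k}{\dot q(\tau_k)}|\}$. Then
\begin{equation}\label{eq:limit}
I_{\B_N}(X,X)\ \nearrow\ I_\infty(X):=
\begin{cases}
I_0(X,X)+\int B_0(X,X)+\sigma(X)&\text{if all }p_ip_j(u_i-u_j)=0\text{ a.e.},\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
Indeed, if either side is finite, then $\ip\nu{X(\tau)}=0$ for every null pair, by density. Two elements of $\mathcal N(\tau)$ with $\ip\nu{\dot q(\tau)}=s_\tau>0$ differ by a sum of two null ones, so the chosen pair realizes $\sigma_\tau(X)$.

The converse of Theorem \ref{thm:suff} rests on an approximation lemma. A \emph{double zero} of a function is a point where it vanishes together with its derivative.

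\begin{lemma}\label{lem:approx}
Let $\Ll$ be a finite set of linear forms on $\R^m$, let $u\in H^2([a,b];\R^m)$ and let $\eta>0$. There is $\tilde u$ with $\|\tilde u-u\|_{H^2}<\eta$ such that, for every $\ell\in\Ll$, we have $|\ell\tilde u|\le(1+\eta)|\ell u|$ everywhere and $\ell\tilde u$ vanishes near each double zero of $\ell u$.
\end{lemma}

\begin{proof}
We first recall a standard cutoff. Let $z\in H^2$ have a double zero at each point of a closed set $E$. Let $\chi_r$ be smooth with values in $[0,1]$, equal to $0$ within distance $r$ of $E$ and to $1$ beyond distance $3r$, with $|\chi_r^{(k)}|\le Cr^{-k}$ for $k\le2$. Then $(1-\chi_r)z\to0$ in $H^2$ as $r\to0$. To see this, note that $\ddot z=0$ a.e.\ on $E$. Up to a countable set, $E_r=\{0<\operatorname{dist}(\cdot,E)<3r\}$ is a disjoint union of intervals of length at most $3r$ with an endpoint in $E$. Hence $\|z^{(k)}\|_{L^2(E_r)}\le(3r)^{2-k}\|\ddot z\|_{L^2(E_r)}$, and the last norm tends to $0$.

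Call a compact set $C\subset[a,b]$ \emph{good} if, for every $\eta$, some $\tilde u$ within $\eta$ of $u$ has the two required properties at the points of $C$. Both properties survive gluing by a fixed partition of unity. So $C$ is good if each of its points has a good neighborhood. Let $\Ll(t)$ be the set of $\ell\in\Ll$ for which $t$ is a double zero of $\ell u$. We show by induction on the size of $\Ll(t_0)$ that every $t_0$ has a good neighborhood.

Choose a compact neighborhood $C$ of $t_0$ and $c>0$ such that, for $t\in C$, we have $\Ll(t)\subset\Ll(t_0)$ and $|\ell u(t)|\ge c|t-t_0|$ for all $\ell\notin\Ll(t_0)$. If $\Ll(t_0)$ is empty, take $\tilde u=u$. Otherwise let $E=\{t\in C:\Ll(t)=\Ll(t_0)\}$, and let $\Pi$ be the orthogonal projection with kernel $\bigcap_{\ell\in\Ll(t_0)}\ker\ell$. Then $\Pi u$ has double zeros on $E$, so $(1-\chi_r)\Pi u\to0$ in $H^2$. This function vanishes at $t_0$, so it is bounded by $o(1)|t-t_0|$ as $r\to0$.

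The set $C\cap\operatorname{supp}\chi_r$ misses $E$, so it is good by induction. Let $\bar u$ be an approximation for it with tolerance $\eta'$, and put
\[
\tilde u=(1-\chi_r)(u-\Pi u)+\chi_r\bar u .
\]
For $\ell\in\Ll(t_0)$ we have $\ell\tilde u=\chi_r\ell\bar u$, which has both properties on $C$. For any other $\ell$, the function $\ell u$ has no double zero in $C$, and $|\ell\tilde u|\le(1+\eta'+o(1))|\ell u|$ on $C$. Choosing first $r$ and then $\eta'$ small shows that $C$ is good.
\end{proof}

\begin{lemma}\label{lem:upper}
If $q$ is a stable minimizer with constant $c$, then $I_\infty(X)\ge2c\|X\|^2$ on $T_q\Omega$. If $q$ does not graze, it is enough that \eqref{eq:stable} hold for $x=q$ and $v=0$, and $c=0$ is allowed.
\end{lemma}

\begin{proof}
Let $I_\infty(X)<\infty$.

\emph{Step 1: double zeros.} Almost everywhere on $\{p_i>0\}$ we have $\ip\zeta X=u_i$ and $\ip\zeta{\dot q}=\dot\gamma_i$. So for $\tau\in S_i\cap(a,b)$, some element of $\mathcal Z(\tau)$ has inner products $u_i(\tau)$ with $X(\tau)$ and $\dot\gamma_i(\tau)$ with $\dot q(\tau)$. Therefore
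\begin{equation}\label{eq:pair}
(u_i-u_j)^2(\tau)\le\sigma_\tau(X)\,|\dot\gamma_i-\dot\gamma_j|(\tau)\qquad\text{for }\tau\in S_i\cap S_j\cap(a,b).
\end{equation}
We claim that $u_i-u_j$ has a double zero at $\tau$ whenever $i,j\in K_+(\tau)$.

Join $i$ and $j$ by an edge if $S_i\cap S_j$ accumulates at $\tau$ from the right. For small $r$, the sets $S_i\cap(\tau,\tau+r)$ with $i\in K_+(\tau)$ are nonempty and relatively closed, cover $(\tau,\tau+r)$, and intersect only for joined indices. So the graph on $K_+(\tau)$ is connected, and it suffices to treat an edge. In that case the zeros of the $C^3$ function $\gamma_i-\gamma_j$ accumulate at $\tau$. Its first three derivatives vanish there, so $\dot\gamma_i-\dot\gamma_j=o(|t-\tau|^2)$. As $\sigma_t(X)\le\sigma(X)<\infty$, inequality \eqref{eq:pair} gives $u_i-u_j=o(|t-\tau|)$ along a sequence $t\to\tau$. This proves the claim. The same holds for $K_-(\tau)$.

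\emph{Step 2: reduction to finitely many crossings.} Apply Lemma \ref{lem:approx} to $u=(u_1,\dots,u_m)$, with $\Ll$ consisting of the coordinates and their differences. Then $\tilde u$ vanishes near $a$ and $b$. Near each $\tau\in(a,b)$, the $\tilde u_i$ with $i\in K_+(\tau)$ all equal one function $\tilde u_+$, and those with $i\in K_-(\tau)$ all equal one function $\tilde u_-$.

Let $T$ be the set of $\tau\in(a,b)$ for which the germs $\tilde u_+$ and $\tilde u_-$ differ. For $\tau\in T$, the sets $K_+(\tau)$ and $K_-(\tau)$ are disjoint. Every point $\tau$ of $[a,b]$ has a punctured neighborhood that misses $T$, since $K(t)\subset K_\pm(\tau)$ nearby. So $T$ is finite. By \eqref{eq:pair},
\begin{equation}\label{eq:T}
(\tilde u_+-\tilde u_-)^2(\tau)\le(1+\eta)^2\sigma_\tau(X)\,s_\tau\qquad(\tau\in T).
\end{equation}

\emph{Step 3: removal of grazing.} Let $\rho_i\ge0$ be smooth on $\R$ with zero set $S_i\cup\{a,b\}$. For $\tau\in T$, let $\psi_\tau\ge0$ be a smooth bump equal to $1$ near $\tau$. Take the supports disjoint, inside $(a,b)$, and so small that $K(t)\subset K_\pm(\tau)$ on their two sides. Put
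\[
\theta_i(t)=-\rho_i(t)+\sum_{\tau\in T:\ i\in K_+(\tau)}(t-\tau)\psi_\tau(t),\qquad \tilde\gamma=\gamma+\delta\theta,\qquad\delta>0 .
\]
For $t\in(a,b)$, the largest $\tilde\gamma_i(t)$ are exactly those with $i\in K(t)$. The terms $-\rho_i$ achieve this. The other terms preserve it: to the left of $\tau$ they lower only indices outside $K(t)$, and to the right they raise a set containing $K(t)$ by a common amount. If $q$ does not graze, this property already holds for $\gamma$, and $s_\tau>0$ on $T$; in that case take $\delta=0$.

For $z:[a,b]\to\R^m$, write $M(z)=\max_iz_i-\sum_ip_iz_i$. Then $M(\tilde\gamma)=0$ a.e. We compute $M(\tilde\gamma+\eps\tilde u)$ for small $\eps>0$. It vanishes near $a$ and $b$. Near $\tau\in(a,b)$ only the indices in $K(\tau)$ matter, so it also vanishes near every $\tau\notin T$. Near $\tau\in T$, let
\[
\Gamma=\max_{K_+(\tau)}\tilde\gamma_i-\max_{K_-(\tau)}\tilde\gamma_i=(s_\tau+\delta)(t-\tau)+o(t-\tau).
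\]
There $M(\tilde\gamma+\eps\tilde u)$ is the positive part of $\Gamma+\eps(\tilde u_+-\tilde u_-)$ for $t<\tau$, and its negative part for $t>\tau$. Compactness, the substitution $t=\tau+\eps s$ and \eqref{eq:T} give
\begin{equation}\label{eq:excess}
\lim_{\eps\downarrow0}\frac2{\eps^2}\int M(\tilde\gamma+\eps\tilde u)=\sum_{\tau\in T}\frac{(\tilde u_+-\tilde u_-)^2(\tau)}{s_\tau+\delta}\le(1+\eta)^2\sigma(X).
\end{equation}

\emph{Step 4: realization by curves.} There are smooth fields $E_k(t,x)$ near the graph of $q$ such that
\[
(dV_i-dV_j)E_k=\delta_{ik}-\delta_{jk}
\]
near all points of the graph at which $i$ and $j$ are both active. Locally they exist by affine independence, and the local solutions are glued by a partition of unity. Extend $X$ to a field $\hat X(t,x)$ that is a finite combination of smooth fields with coefficients in $H^2_0(a,b)$, and put
\[
Y=\hat X+\sum_k\big(\tilde u_k-dV_k(\hat X)\big)E_k .
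\]
Near the same points, $(dV_i-dV_j)Y=\tilde u_i-\tilde u_j$. Along $q$ we have $\|Y-X\|\le C\eta$.

For each fixed $t$, move $q(t)$ for time $\delta$ along the flow of $\sum\theta_k(t)E_k$, and call the result $x(t)$. Then move $x(t)$ for time $\eps$ along the flow of $Y$, and call the result $y_\eps(t)$. Both curves lie in $\Omega$, and $y_\eps=\exp_xY_\eps$ with $Y_\eps=\eps Y+O(\eps^2)$ in $T_x\Omega$.

By compactness there is $\kappa>0$ with the following property for small $\delta$ and $\eps$. If $\gamma_i(t)$ and $\gamma_j(t)$ are both within $\kappa$ of $V(q(t))$, the two identities above hold along both flow lines. For such indices, $V_i(y_\eps(t))$ therefore differs from $\tilde\gamma_i(t)+\eps\tilde u_i(t)$ by a number independent of $i$. The other indices are not maximal and carry no weight. Hence
\begin{equation}\label{eq:realize}
V(y_\eps)-\sum p_iV_i(y_\eps)=M(\tilde\gamma+\eps\tilde u).
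\end{equation}
For $\eps=0$ this shows that $\sum p_i\grad V_i(x)\in\partial V(x)$. So $x$ is a forced cubic with force
\[
v=D_t^3\dot x+R(D_t\dot x,\dot x)\dot x+\sum p_i\grad V_i(x).
\]
As $\delta\to0$, we have $x\to q$ in $W^{4,\infty}$ and $v\to0$ in $L^\infty$. Thus \eqref{eq:stable} applies to $x$ for small $\delta$.

The functional
\[
\Lambda(Z)=J_0[\exp_xZ]+\int\Big(\sum p_iV_i(\exp_xZ)-\ip vZ\Big)
\]
is smooth near $0\in T_x\Omega$, and $d\Lambda(0)=0$. By \eqref{eq:stable} and \eqref{eq:realize},
\[
\Lambda(Y_\eps)-\Lambda(0)+\int M(\tilde\gamma+\eps\tilde u)\ge c\|Y_\eps\|^2 .
\]
Multiply by $2/\eps^2$ and use \eqref{eq:excess}. We obtain, along $x$,
\[
I_0(Y,Y)+\int\sum p_i\Hess V_i(Y,Y)+(1+\eta)^2\sigma(X)\ge2c\|Y\|^2 .
\]
Let $\delta\to0$ and then $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $q$ be a modified Riemannian cubic along which $V$ has simple corners. The following are equivalent:
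\begin{enumerate}
\item[(i)] $q$ is a stable minimizer;
\item[(ii)] $I_\infty(X)>0$ for all $X\in T_q\Omega\setminus\{0\}$;
\item[(iii)] for some $N$, and then for all larger $N$, no $t_0\in(a,b]$ is biconjugate to $a$ for $\B_N$.
\end{enumerate}
If $q$ does not graze, they hold if and only if $q$ is a quadratic minimizer, and $I_\infty\ge0$ is necessary for $q$ to be an $\Omega$-local minimizer.
\end{theorem}

\begin{proof}
Lemma \ref{lem:upper} gives (i)$\Rightarrow$(ii), and it gives the last sentence once the equivalence is known. Proposition \ref{prop:jacobi} and \eqref{eq:limit} give (iii)$\Rightarrow$(ii) and the monotonicity in $N$.

Suppose that (iii) fails. Then there are unit vectors $X_N$ with $I_{\B_N}(X_N,X_N)\le0$. Let $X$ be a weak cluster point. By monotonicity and \eqref{eq:legendre}, $I_{\B_N}(X,X)+1-\|X\|^2\le0$ for each fixed $N$. Hence $X\neq0$ and $I_\infty(X)\le0$, so (ii) fails.

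It remains to prove (ii)$\Rightarrow$(i). If $q$ is not stable, we are in setting (S), and the left side of \eqref{eq:taylor} has upper limit at most $0$. In particular $\int\Delta_l(X_l)$ is bounded above. Write $\zeta_l=\sum p_{l,i}\grad V_i(q_l)$ with weights carried by the active branches. Any weak$^*$ limit of these weights is carried by the branches active along $q$ and represents $\zeta$. By uniqueness, $p_{l,i}\to p_i$ weakly$^*$. Since $V\ge\sum p_{l,i}V_i$ with equality along $q_l$, we have
\[
\Delta_l(W_l)\ge\sum p_{l,i}\Hess V_i(W_l,W_l)+o(1)
\]
uniformly for bounded $W_l$. So \eqref{eq:hyp} holds with $B=B_0$, and Lemma \ref{lem:shift} gives
\[
I_0(X,X)+\int B_0(X,X)+\sigma(X)+1-\|X\|^2\le0 .
\]
This contradicts (ii) once we show that $p_ip_j(u_i-u_j)=0$ a.e. An argument is needed here, because $q_l$ may oscillate across the singular set where $q$ slides along it.

Simple zeros of the differences $\gamma_k-\gamma_{k'}$ are isolated. So at all but countably many $\tau\in(a,b)$, the active branches have a common value of $\dot\gamma_k(\tau)$. Suppose that such a $\tau$ lies in $S_i\cap S_j$ and that $u_j(\tau)<u_i(\tau)$. Put
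\[
U_l=\frac{V(y_l)-V(q_l)}{\eps_l},\qquad u_{l,k}=\frac{V_k(y_l)-V_k(q_l)}{\eps_l},\qquad e_l=\sum_kp_{l,k}(U_l-u_{l,k}).
\]
Then $u_{l,k}\to u_k$ uniformly, and $U_l\ge u_{l,k}$ wherever $p_{l,k}>0$, so each term of $e_l$ is nonnegative. Also $e_l=\frac12\eps_l\Delta_l(X_l)+O(\eps_l)$, so $\int e_l\le C\eps_l$.

Choose $\alpha<\beta$ in $(u_j(\tau),u_i(\tau))$ and $\kappa>0$ such that every $u_k(\tau)$ has distance at least $2\kappa$ from $[\alpha,\beta]$. Let $\eta>0$. Both $q_l$ and $y_l$ tend to $q$ in $C^1$, and near $\tau$ only branches active at $\tau$ can be active along them. So there is an open interval $P\ni\tau$ on which, for large $l$, every $u_{l,k}$ has distance at least $\kappa$ from $[\alpha,\beta]$ and $\eps_l|\dot U_l|\le\eta$ a.e.

Both $\int_Pp_{l,i}$ and $\int_Pp_{l,j}$ have positive limits. The first fact shows that $U_l>\beta$ somewhere in $P$. The second shows that $U_l<\alpha$ somewhere in $P$ for large $l$, since otherwise $e_l\ge\kappa p_{l,j}$ on $P$, whereas $\int e_l\to0$. So $U_l$ lies in $[\alpha,\beta]$ on a subset of $P$ of measure at least $(\beta-\alpha)\eps_l/\eta$, and there $e_l\ge\kappa$. This gives $\kappa(\beta-\alpha)\le C\eta$, which is false for small $\eta$.
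\end{proof}

A smooth potential has a single branch, so no curve grazes.

\begin{corollary}\label{cor:smooth}
If $V$ is smooth, then $q$ is a quadratic minimizer if and only if it is a stable minimizer, if and only if no $t_0\in(a,b]$ is biconjugate to $a$ in the usual sense.
\end{corollary}

\begin{remark}
Corollary \ref{cor:smooth} is classical in substance. We record it because the equivalence is stated in \citet[Corollary 1 and Proposition 4]{GC} for $\Omega$-local minimizers, and that version fails at the endpoint. Take $Q=\R$, $V(x)=1-x^2/2+x^4$ and $q\equiv0$ on $[0,L]$. The times biconjugate to $0$ are the positive roots of $\cos t\cosh t=1$; let $L$ be the first. By Proposition \ref{prop:jacobi} and density, $\int(\ddot y^2-y^2)\ge0$ on $\Omega$. Hence $J[y]-J[q]\ge\int y^4$, and $q$ is the unique global minimizer.
\end{remark}

\begin{remark}
The jumps can decide the outcome. Let $Q=\R$, $[a,b]=[-\pi,\pi]$ and $\kappa,\omega>0$. Let $q$ be the odd function given for $t\ge0$ by
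\[
q=\kappa-\tfrac\kappa2(\cosh t+\cos t)+\tfrac\omega2(\sinh t+\sin t)+C(\sinh t-\sin t),
\]
with $C$ so large that $q>0$ on $(0,\pi]$. Let $V=\mathrm{const}+\kappa|x|-x^2/2$ near the range of $q$. Then $q$ is a modified cubic that crosses the corner once, at speed $\omega$, and
\[
I_\infty(X)=\int(\ddot X^2-X^2)+\frac{2\kappa}\omega X(0)^2 .
\]
Sine series on each half interval show that this form is positive definite on $\{X(0)=0\}$. The $I_\infty$-orthogonal complement of that hyperplane is spanned by
\[
X_*=\tfrac12(\cosh s-\cos s)-\tfrac12\tanh(\pi/2)(\sinh s-\sin s),\qquad s=\pi-|t| ,
\]
and integration by parts gives $I_\infty(X_*)=2\kappa/\omega-2\tanh(\pi/2)$. So $q$ is a stable minimizer if $\omega<\kappa\coth(\pi/2)$, and is not a local minimizer if $\omega>\kappa\coth(\pi/2)$. The equation without the jump has a biconjugate point for every $\omega$.
\end{remark}

\section{Reduction of Sufficient Conditions for nonsmooth potentials}

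Let $Q=G$ be a connected Lie group with a left-invariant metric, and let $g\in\Omega$ be a modified Riemannian cubic with a Hessian datum $\B$. Put $\xi=\xi^{(0)}=g^{-1}\dot g$ and $\xi^{(i+1)}=\dot\xi^{(i)}+\nabla^\g_\xi\xi^{(i)}$. For a field $X$ along $g$, put $\X^{(i)}=g^{-1}D_t^iX$. The curvature and its covariant derivatives are left-invariant. Hence $g^{-1}F(X,\dot g)$ is a fixed polynomial $\mathcal F$ in $\X^{(0)},\X^{(1)},\X^{(2)},\xi^{(0)},\xi^{(1)},\xi^{(2)}$, as in \citet{GC}. Let $\bar B=g^{-1}Bg$ and $\bar\nu_k=g(\tau_k)^{-1}\nu_k$. Applying \eqref{eq:cov} to \eqref{eq:jacobi} gives the following.

\begin{proposition}
The field $X$ is a bi-Jacobi field for $\B$ if and only if $\X^{(0)},\X^{(1)},\X^{(2)}$ are absolutely continuous, $\X^{(3)}$ is so between the times $\tau_k$, and
\begin{equation}\label{eq:reduced}
\begin{gathered}
\dot\X^{(i)}+\nabla^\g_\xi\X^{(i)}=\X^{(i+1)}\quad(i=0,1,2),\qquad
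\dot\X^{(3)}+\nabla^\g_\xi\X^{(3)}+\mathcal F+\bar B\X^{(0)}=0,\\
\X^{(3)}(\tau^+)-\X^{(3)}(\tau^-)=-\sum_{k:\,\tau_k=\tau}w_k\ip{\bar\nu_k}{\X^{(0)}(\tau)}\bar\nu_k .
\end{gathered}
\end{equation}
\end{proposition}

Suppose that $V=V_{\mathrm{ext}}(\cdot,g_0)$, where $V_{\mathrm{ext}}$ is invariant under simultaneous left translation of its arguments, and let $h=g^{-1}g_0$. Then $V(g(t)\,\cdot\,)=V_{\mathrm{ext}}(\cdot,h(t))$. So the admissible choices of $\bar B$, $\bar\nu_k$ and $w_k$ depend only on the reduced curve $(\xi,h)$.

Let $A_\B(t)$ be the $2n\times2n$ matrix of the linear map
\[
\big(\X^{(2)}(a),\X^{(3)}(a)\big)\longmapsto\big(\X^{(0)}(t),\X^{(1)}(t)\big)
\]
obtained by solving \eqref{eq:reduced} with $\X^{(0)}(a)=\X^{(1)}(a)=0$.

\begin{proposition}\label{prop:matrix}
Let $V\ge0$ be locally semiconvex.
\begin{enumerate}
\item[(i)] If $\det A_\B(t)\ne0$ on $(a,b]$ for some $\B$, then $g$ is a quadratic minimizer and the only minimizer in an $L^1$ neighborhood.
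\item[(ii)] If $V$ has simple corners along $g$, then $g$ is a stable minimizer if and only if $\det A_{\B_N}(t)\ne0$ on $(a,b]$ for some $N$, equivalently for all large $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
The kernel of $A_\B(t)$ corresponds to the bi-Jacobi fields with $X=D_tX=0$ at $a$ and at $t$. So the determinant vanishes exactly at the biconjugate times. Apply Theorems \ref{thm:suff} and \ref{thm:main}.
\end{proof}

\subsection{The Reduced Obstacle Avoidance Problem}

Let $V=f(d^2(\cdot,g_0))$, where $f\ge0$ is smooth and nonincreasing and $d$ is the distance of any left-invariant metric. This potential is locally semiconvex and has the symmetry above. So Proposition \ref{prop:matrix}(i) applies to every modified cubic, whether or not $h$ stays in a convex neighborhood of the identity.

Now let $G=\SO(3)$ and $\g=\R^3$, with the rigid body metric $\ip\xi{\xi'}=\xi\cdot\mathbb J\xi'$ for an inertia matrix $\mathbb J$. Define $V$ by the bi-invariant distance, which is the rotation angle of $h$, and suppose that $f'(\pi^2)<0$. Then $V$ is smooth unless $h$ is a half-turn. Near a half-turn with unit axis $e$, the angle $\vartheta$ about the axis close to $e$ is a smooth function, and
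\[
V=\max\{V_1,V_2\},\qquad V_1=f(\vartheta^2),\qquad V_2=f\big((2\pi-\vartheta)^2\big).
\]
At the half-turn $d\vartheta(g\X)=-e\cdot\X$, so $(dV_1-dV_2)(g\X)=\mu\,e\cdot\X$ with $\mu=4\pi|f'(\pi^2)|>0$. Thus $V$ has simple corners everywhere, and Proposition \ref{prop:matrix}(ii) characterizes stable minimality for every modified cubic and every $\mathbb J$.

The new terms in \eqref{eq:reduced} are explicit. Where the body slides along the cut locus, $\bar B_N\X^{(0)}$ contains the term $Np_1p_2\mu^2(e\cdot\X^{(0)})\,\mathbb J^{-1}e$. At a transversal crossing, for all large $N$, the jump is
\[
\X^{(3)}(\tau^+)-\X^{(3)}(\tau^-)=-\frac{4\pi|f'(\pi^2)|}{|e\cdot\xi(\tau)|}\,\big(e\cdot\X^{(0)}(\tau)\big)\,\mathbb J^{-1}e .
\]
If the trajectory meets the cut locus only in finitely many transversal crossings, then $A_{\B_N}$ is the same for all large $N$, and the test involves a single matrix function.

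\end{document}
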